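# Pareto optimal allocations and supporting prices for quasiconvex risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the Pareto optimal allocations of a bounded risk among finitely many agents whose risk measures are monotone, quasiconvex and continuous from above. This completes the sufficient conditions of Mastrogiacomo and Rosazza Gianin (Math Financ Econ 9:149–167, 2015). In general one pricing measure per agent is needed. Our main result is that a single supporting price, as in the convex case, characterizes Pareto optimality at all but countably many points of the Pareto frontier, on any probability space. This fails for Lipschitz risk measures that are only continuous from below. We also prove that an optimal allocation is always supported if the agents who are not at a local minimum outnumber the states. For risk measures consistent with the convex order, it suffices that they outnumber the values of the aggregate risk. Both thresholds are sharp.

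**Keywords** Risk measures · Quasiconvex · Pareto optimal · Supporting price · Inf-convolution

**JEL classification** D61 · D81 · G22

## 1 Introduction

The study of efficient risk exchanges in insurance goes back to Borch [2]. For convex cash-additive risk measures, Jouini et al. [13] showed that an allocation is Pareto optimal if and only if the inf-convolution is exact at it, and if and only if the agents have a common subgradient. This subgradient is a price that supports the allocation.

Without cash-additivity, diversification is expressed by quasiconvexity (see Cerreia-Vioglio et al. [4] and Drapeau and Kupper [7]). Mastrogiacomo and Rosazza Gianin [17] studied two agents in this setting. By their Theorem 7, exactness of the quasiconvex inf-convolution implies *weak* Pareto optimality. The same theorem describes exactness in dual terms and, under weak\* upper semi-continuity, gives a subdifferential formula. It does not characterize Pareto optimality. Later work includes the existence results of Liebrich and Svindland [14] for law-invariant preferences and the description of optima by Ghossoub and Zhu [8] for positively homogeneous law-invariant monetary utilities.

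The obstacle is that a quasiconvex risk measure may be constant on an open set. The supporting price theorems of Debreu [6] and Rigotti et al. [19] exclude such plateaus for at least one agent, and the characterization of Che et al. [5] concerns concave utilities. Hurwicz and Richter [12] removed non-satiation from the second welfare theorem for exchange economies. With plateaus, however, a competitive price no longer guarantees Pareto optimality (see Example 10).

In this paper we allow plateaus for all of $n\ge2$ agents. Under the standing assumption of [17], namely monotonicity, quasiconvexity and continuity from above on $L^\infty$, we obtain the following results.

- Pareto optimality and weak Pareto optimality each have a necessary and sufficient dual condition (Theorem 5). The first uses one price per agent, and $n$ different prices may be needed even with two states.
- For a given aggregate risk, the single-price characterization holds outside an at most countable subset of the Pareto frontier (Theorem 8). This subset can be dense in a segment of the frontier. It can contain a whole segment if continuity from above is replaced by Lipschitz continuity and continuity from below.
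- Suppose that $m$ agents are not at a local minimum. Then a Pareto optimal allocation either has a single supporting price or requires $m$ linearly independent prices (Theorem 16). This gives a sharp threshold on $m$ in terms of the number of states, and an approximate supporting price with the sharp error $1/m$ in general.

Theorem 5 rests on classical separation arguments. The main contributions are Theorems 8 and 16, which to our knowledge are new. The proof of the first ends with a double limit argument in the manner of Grothendieck [11]. The second uses Radon's partition argument. Related comparisons between the numbers of traders and goods were used by Graham et al. [10] and Goldman and Starr [9] to ask when optimality within small groups implies Pareto optimality.

Section 2 fixes the assumptions, and Sect. 3 deals with the quasiconvex inf-convolution. Section 4 contains the main results, with counterexamples in Sect. 4.1 and the case of many agents in Sect. 4.2. Two known results are recalled in the Appendix.

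## 2 Preliminaries and assumptions

Let $(\Omega,\mathcal F,P)$ be any probability space. Elements of $L^\infty=L^\infty(\Omega,\mathcal F,P)$ are losses, and $\|\cdot\|$ is the supremum norm. We write $\mathcal M_{1,f}$ for the finitely additive probabilities that vanish on $P$-null sets, and $\mathcal M_1\subseteq L^1$ for the countably additive ones.

Agent $j\in\{1,\dots,n\}$ has a risk measure $\pi_j:L^\infty\to\mathbb R$. Throughout the paper we impose the following.

**Assumption (A):** each $\pi_j$ is monotone (nondecreasing) and quasiconvex, and $\pi_j(Y+c)\downarrow\pi_j(Y)$ as the constant $c$ decreases to $0$.

We say that $\pi_j$ is *continuous from above* if $Y_k\downarrow Y$ a.s. implies $\pi_j(Y_k)\downarrow\pi_j(Y)$. Thus (A) is weaker than the assumption of [17]. We say that $\pi_j$ is *consistent with the convex order* if $Y\le_{cx}Z$ implies $\pi_j(Y)\le\pi_j(Z)$.

For $r\in\mathbb R$ and $Q\in\mathcal M_{1,f}$, put
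$$A_j(r)=\{\pi_j\le r\},\qquad B_j(r)=\{\pi_j<r\},$$
$$\alpha_j(r,Q)=\sup_{Y\in A_j(r)}E_Q[Y],\qquad \beta_j(r,Q)=\sup_{Y\in B_j(r)}E_Q[Y],$$
with $\sup\emptyset=-\infty$. Both level sets are convex and *solid*, meaning that with $Y$ they contain every $Z\le Y$. By (A), $B_j(r)$ is norm open, so its image under $E_Q$ is the interval $(-\infty,\beta_j(r,Q))$. Hence the dual functional $R_j(t,Q)=\inf\{\pi_j(Y):E_Q[Y]=t\}$ of [4] satisfies
$$R_j(t,Q)\ge r\iff\beta_j(r,Q)\le t\iff E_Q[Y]<t\ \text{ for all }Y\in B_j(r).\tag{1}$$

The Greenberg–Pierskalla subdifferential of a functional $f$ is
$$\partial^{GP}f(Y)=\{\varphi\in(L^\infty)^*:\varphi(Z-Y)<0\text{ whenever }f(Z)<f(Y)\}.$$

The next two lemmas are standard. The second follows an idea of Bewley [1].

**Lemma 1** *Let $D_1,\dots,D_p\subseteq L^\infty$ be nonempty, convex and solid, and let one of them be norm open. Then $X\notin\sum_jD_j$ if and only if some $Q\in\mathcal M_{1,f}$ satisfies $\sum_j\sup_{Y\in D_j}E_Q[Y]\le E_Q[X]$.*

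*Proof* The sum $D$ is open, convex and solid. If $X\notin D$, there is a nonzero $\varphi\in(L^\infty)^*$ with $\varphi<\varphi(X)$ on $D$. Solidity forces $\varphi\ge0$, and we take $Q=\varphi/\varphi(1)$. If $X\in D$, then $X+c\in D$ for some $c>0$, so the inequality fails for every $Q$. □

**Lemma 2** *Let $\pi_j$ be continuous from above, $B_j(r)\ne\emptyset$ and $K\in\mathbb R$. Then $\mathcal Q=\{Q\in\mathcal M_{1,f}:\beta_j(r,Q)\le K\}$ is a uniformly integrable subset of $\mathcal M_1$.*

*Proof* Fix $Y\in B_j(r)$ and decreasing events $F_k$ with $P(F_k)\to0$. For every $\lambda>0$ we have $Y+\lambda1_{F_k}\in B_j(r)$ for large $k$. For such $k$, $Q(F_k)\le(K+\|Y\|)/\lambda$ for all $Q\in\mathcal Q$. Thus $Q(F_k)\to0$ uniformly on $\mathcal Q$, and in particular $\mathcal Q\subseteq\mathcal M_1$.

If $\mathcal Q$ were not uniformly integrable, there would be $\delta>0$, $Q_k\in\mathcal Q$ and events $H_k$ with $P(H_k)\le2^{-k}$ and $Q_k(H_k)\ge\delta$. The events $F_k=\bigcup_{l\ge k}H_l$ then give a contradiction. □

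## 3 Properties of quasiconvex inf-convolution

Let $\mathbb A(X)=\{\xi\in(L^\infty)^n:\sum_j\xi_j=X\}$ be the set of allocations of $X$. The quasiconvex inf-convolution is
$$\pi^\nabla(X)=\inf_{\xi\in\mathbb A(X)}\max_j\pi_j(\xi_j).$$
It is *exact at* $\xi$ if $\xi$ attains the infimum. As is well known (see Seeger and Volle [20]), the definition gives
$$\{\pi^\nabla<s\}=\sum_jB_j(s).\tag{2}$$

**Proposition 3** *Let $\xi\in\mathbb A(X)$ and $s=\max_j\pi_j(\xi_j)$. Then $\pi^\nabla$ is exact at $\xi$ if and only if some $B_j(s)$ is empty or $\sum_j\beta_j(s,Q)\le E_Q[X]$ for some $Q\in\mathcal M_{1,f}$.*

*Proof* By (2), exactness means that $X\notin\sum_jB_j(s)$. Apply Lemma 1. □

## 4 Pareto optimal allocations for quasiconvex risk measures

Fix an aggregate risk $X\in L^\infty$.

**Definition 4** The *risk vector* of $\xi\in\mathbb A(X)$ is $r=(\pi_j(\xi_j))_{j\le n}$.

(a) The allocation $\xi$ is *Pareto optimal* if no allocation has a risk vector $r'\le r$ with $r'\ne r$. The risk vectors of these allocations form the *Pareto frontier*.

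(b) It is *weakly Pareto optimal* if no allocation has a risk vector with $r'_j<r_j$ for all $j$.

(c) Agent $j$ is *satiated* at $\xi$ if $\xi_j$ minimizes $\pi_j$. She is *locally non-satiated* if $\xi_j$ is not a local minimizer in norm, that is, if $\pi_j(\xi_j-c)<r_j$ for all $c>0$.

Given $\xi$, define
$$a_j(Q)=\alpha_j(r_j,Q)-E_Q[\xi_j],\qquad b_j(Q)=E_Q[\xi_j]-\beta_j(r_j,Q).$$
At the price $Q$, the number $a_j(Q)$ is the additional loss that agent $j$ can absorb without being worse off. The number $b_j(Q)$ is the relief she needs before she can be better off.

We have $a_j\ge0$ and $b_j\ge-a_j$. For a satiated agent $b_j\equiv+\infty$, and for any other agent $b_j<+\infty$. For a locally non-satiated agent $b_j\le0$. The sets
$$N_j=\{Q\in\mathcal M_{1,f}:a_j(Q)=0\},\qquad G_j=\{Q\in\mathcal M_{1,f}:b_j(Q)\ge0\}$$
are convex, and $N_j\subseteq G_j$. By (1),
$$G_j=\mathcal M_{1,f}\cap\partial^{GP}\pi_j(\xi_j)=\{Q\in\mathcal M_{1,f}:\pi_j(\xi_j)=R_j(E_Q[\xi_j],Q)\}.$$

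For a non-satiated agent $i$, let
$$C_i=\Big\{Q\in\mathcal M_{1,f}:\sum_{j\ne i}a_j(Q)\le b_i(Q)\Big\}.$$
Equivalently, $Q\in C_i$ means that
$$\beta_i(r_i,Q)+\sum_{j\ne i}\alpha_j(r_j,Q)\le E_Q[X].\tag{3}$$

**Theorem 5** *Assume (A), and let $\xi\in\mathbb A(X)$ have risk vector $r$.*

*(i) $\xi$ is Pareto optimal if and only if $C_i\ne\emptyset$ for every non-satiated agent $i$. In that case $\bigcap_jG_j\ne\emptyset$.*

*(ii) The following are equivalent:*

- *$\xi$ is weakly Pareto optimal;*
- *the quasiconvex inf-convolution of $\pi_1-r_1,\dots,\pi_n-r_n$ is exact at $\xi$;*
- *some agent is satiated, or $\sum_jb_j(Q)\ge0$ for some $Q\in\mathcal M_{1,f}$.*

*(iii) Let all agents be locally non-satiated. Then $\xi$ is weakly Pareto optimal if and only if $\bigcap_jG_j\ne\emptyset$. Moreover, $\pi^\nabla$ is exact at $\xi$ if and only if $\bigcap_jG_j\ne\emptyset$ and $r_1=\dots=r_n$. In that case*
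$$\partial^{GP}\pi^\nabla(X)=\bigcap_j\partial^{GP}\pi_j(\xi_j).$$

*(iv) Suppose that some non-satiated agent has a risk measure that is continuous from above. Then every $C_i$ and $\bigcap_jG_j$ are contained in $\mathcal M_1$. If no agent is satiated, every $Q$ as in (ii) also belongs to $\mathcal M_1$.*

*Remark 6* (a) Item (ii) turns the implication of [17, Theorem 7(i)] into an equivalence by recentering the risk measures, a device familiar in multiobjective optimization. Item (i) treats Pareto optimality itself. Its last assertion is a statement of the kind proved in [12].

(b) Item (iii) gives the formula of [17, Theorem 7(iii)], which comes from Penot and Zălinescu [18], without weak\* upper semi-continuity. That hypothesis is restrictive. A nonempty weak\* open set contains a translate of a subspace of finite codimension, which rules out, for instance, Expected Shortfall at a nontrivial level on an atomless space.

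*Proof of Theorem 5* (i) The allocation fails to be Pareto optimal exactly when $X\in B_i(r_i)+\sum_{j\ne i}A_j(r_j)$ for some $i$. This is impossible for a satiated $i$. For any other $i$, Lemma 1 shows that it is excluded exactly when (3) has a solution.

Now let $\xi$ be Pareto optimal. If all agents are satiated, then $G_j=\mathcal M_{1,f}$ for all $j$. Otherwise the convex hull $D$ of $\bigcup_j(B_j(r_j)-\xi_j)$ is nonempty, open and solid. Suppose that $0\in D$. Then $\sum_j\lambda_jZ_j=0$ for some $\lambda_j\ge0$, where $\xi_j+Z_j\in B_j(r_j)$ whenever $\lambda_j>0$. After rescaling we may take $\max_j\lambda_j=1$. By quasiconvexity, the allocation $(\xi_j+\lambda_jZ_j)_j$ makes nobody worse off, and it strictly improves an agent with $\lambda_j=1$. Hence $0\notin D$, and Lemma 1 gives a $Q$ with $b_j(Q)\ge0$ for all $j$.

(ii) The first two conditions both say that $X\notin\sum_jB_j(r_j)$. Now apply Proposition 3 to the functionals $\pi_j-r_j$.

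(iii) Since $b_j\le0$ for all $j$, the inequality $\sum_jb_j(Q)\ge0$ is equivalent to $Q\in\bigcap_jG_j$. This proves the first claim.

Suppose that $r_i<s=\max_jr_j$ for some $i$. By (A) there is $c>0$ with $\pi_i(\xi_i+c)<s$. Adding $c$ to $\xi_i$ and subtracting $c/(n-1)$ from every other share brings all risks below $s$. Exactness therefore forces $r_1=\dots=r_n$. When the $r_j$ are equal, exactness is equivalent to weak Pareto optimality by (ii).

In the formula, the inclusion $\supseteq$ follows from (2) by summation. Conversely, an element of $\partial^{GP}\pi^\nabla(X)$ is nonzero and bounded above on the nonempty solid set $\sum_jB_j(r_j)$. It is therefore a positive multiple of some $Q\in\mathcal M_{1,f}$, and $\sum_jb_j(Q)\ge0$. Hence $Q\in\bigcap_jG_j$.

(iv) In each case $b_j(Q)>-\infty$ for all $j$. For $Q\in C_i$ and $j\ne i$, this follows from $b_j(Q)\ge-a_j(Q)\ge-b_i(Q)$. Apply Lemma 2. □

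We now ask when one price can replace the family in Theorem 5(i). We call $\xi$ *supported* if $\bigcap_jN_j\ne\emptyset$. This means that, for a single $Q$, each $\xi_j$ maximizes $E_Q$ over $\{\pi_j\le\pi_j(\xi_j)\}$.

Following [7], we associate with $r$ the functionals
$$\rho_j(Y)=\inf\{c\in\mathbb R:\pi_j(Y-c)\le r_j\}.$$
Each is either identically $-\infty$ or a convex cash-additive risk measure. If $\pi_j$ is itself cash-additive, then $\rho_j=\pi_j-r_j$ and $N_j$ is the usual subdifferential $\partial\pi_j(\xi_j)$. The conditions below are thus the counterparts of those in [13]. They are also close to the zero-maximum principle of Luenberger [16].

**Proposition 7** *For $\xi\in\mathbb A(X)$ with risk vector $r$, the following are equivalent:*

*(a) $\xi$ is supported;*

*(b) $X+c\notin\sum_jA_j(r_j)$ for every $c>0$;*

*(c) $\inf_{\eta\in\mathbb A(X)}\sum_j\rho_j(\eta_j)=\sum_j\rho_j(\xi_j)=0$.*

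*These conditions imply that $\xi$ is Pareto optimal. The converse holds if some $\pi_i$ has no local minimizers, for instance if it is cash-additive.*

*Proof* If $Q\in\bigcap_jN_j$ and $X+c\in\sum_jA_j(r_j)$, then $E_Q[X]+c\le\sum_jE_Q[\xi_j]=E_Q[X]$. So (a) implies (b).

Conversely, the set $\bigcup_{c>0}(A_1(r_1)-c)$ is open, convex and solid, and it has the same support function as $A_1(r_1)$. Under (b), Lemma 1 applied to this set and to $A_2(r_2),\dots,A_n(r_n)$ gives a $Q$ with $\sum_ja_j(Q)\le0$. This is (a).

By the definition of $\rho_j$, the infimum in (c) equals $-\sup\{c:X+c\in\sum_jA_j(r_j)\}$. Since $\rho_j(\xi_j)\le0$ for all $j$, conditions (b) and (c) are equivalent.

Any $Q\in\bigcap_jN_j$ belongs to every $C_i$, so a supported allocation is Pareto optimal. Finally, if $\pi_i$ has no local minimizers, then $A_i(r_i)-c\subseteq B_i(r_i)$ for all $c>0$. Hence $b_i=-a_i$ and $C_i=\bigcap_jN_j$. □

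The last assertion is the classical case of [6]. We now drop its hypothesis.

By (b), being supported depends only on the risk vector. Let $\mathcal E(X)$ be the set of points of the Pareto frontier whose allocations are not supported. For $\varepsilon,M>0$, let $\mathcal E_{\varepsilon,M}(X)$ be the set of points $r$ of the frontier for which there is $\eta\in\mathbb A(X+\varepsilon)$ with $\|\eta_j\|\le M$ and $\pi_j(\eta_j)\le r_j$ for all $j$.

**Theorem 8** *Assume (A) and one of the following:*

*(H1) every $\pi_j$ is continuous from above;*

*(H2) some $\pi_l$ is continuous from above and does not attain its infimum;*

*(H3) the probability space is atomless and every $\pi_j$ is consistent with the convex order.*

*Then, for every $X\in L^\infty$, all the sets $\mathcal E_{\varepsilon,M}(X)$ are finite and $\mathcal E(X)$ is at most countable. For every allocation whose risk vector lies outside this countable set, Pareto optimality is equivalent to each of the conditions (a), (b), (c) of Proposition 7.*

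*Remark 9* Condition (H1) is exactly the assumption of [17]. It involves no non-satiation, cash-additivity or law invariance, and no separability of the probability space. Under (H1), every supporting price is countably additive unless all agents are satiated, by Theorem 5(iv). Note that the theorem counts risk vectors. Many allocations may share the same one.

*Proof of Theorem 8* By Proposition 7(b) and monotonicity, $\mathcal E(X)=\bigcup_{k\ge1}\mathcal E_{1/k,k}(X)$. It therefore suffices to prove finiteness.

Suppose that $r^1,r^2,\dots$ are distinct points of $\mathcal E_{\varepsilon,M}(X)$, and let $\eta^k\in\mathbb A(X+\varepsilon)$ correspond to $r^k$. Under (H3), we first replace $\eta^k$ by the comonotone improvement given by Theorem 19. This preserves the bounds $\|\eta^k_j\|\le M$ and $\pi_j(\eta_j^k)\le r^k_j$.

*Step 1: ordering the sequence.* After passing to a subsequence, each coordinate sequence $(r^k_j)_k$ is either strictly increasing or nonincreasing. Let $U$ be the set of coordinates of the first kind. It is nonempty, because otherwise $r^2$ would dominate $r^1$.

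Fix $i\in U$. For $k\ge2$ we have $r_i^1<r_i^k$, so agent $i$ is not satiated at the level $r_i^k$. Theorem 5(i) then gives $Q^k\in\mathcal M_{1,f}$ with
$$\beta_i(r^k_i,Q^k)+\sum_{j\ne i}\alpha_j(r^k_j,Q^k)\le E_{Q^k}[X].\tag{4}$$

*Step 2: $Q^k$ separates the earlier allocations from the later ones.* Put $W^k=\sum_{j\in U}\eta^k_j$. For $s<k<t$, set $Y_j=\eta_j^s$ if $j\in U$, and $Y_j=\eta_j^t$ if $j\notin U$. Then $\pi_j(Y_j)\le r_j^k$ for every $j$, with strict inequality for $j=i$. Also
$$\sum_jY_j=W^s+X+\varepsilon-W^t.$$
Inserting the $Y_j$ in (4), we get
$$E_{Q^k}[W^t]-E_{Q^k}[W^s]\ge\varepsilon\qquad\text{whenever }s<k<t.\tag{5}$$
This property is inherited by subsequences.

*Step 3: the cases (H1) and (H2).* Each of the $n$ terms on the left of (4) is at least $-M$, as we see by testing with $\eta_i^1$ and with $\eta_j^k$ for $j\ne i$. Hence each term is at most $K=\|X\|+(n-1)M$.

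Under (H1), it follows that $\beta_i(r_i^2,Q^k)\le K$ for all $k\ge2$, and $B_i(r_i^2)$ is nonempty. Under (H2), we have $r_l^k\ge\pi_l(-M)$. Hence $\beta_l(\pi_l(-M),Q^k)\le K$ for all $k\ge2$, and $B_l(\pi_l(-M))$ is nonempty. In both cases, Lemma 2 shows that $(Q^k)$ is a uniformly integrable sequence in $\mathcal M_1$.

By Theorem 18, along a subsequence $Q^k\to Q$ weakly in $L^1$. Along a further subsequence, $W^k\to W$ weakly in $L^2$. Since $\|W^k\|\le nM$, we have $W\in L^\infty$, and by density $E[ZW^k]\to E[ZW]$ for every $Z\in L^1$.

Now let $t\to\infty$, then $k\to\infty$, and then $s\to\infty$ in (5). We obtain in turn
$$E_{Q^k}[W]-E_{Q^k}[W^s]\ge\varepsilon,\qquad E_Q[W]-E_Q[W^s]\ge\varepsilon,\qquad0\ge\varepsilon,$$
which is a contradiction.

*Step 4: the case (H3).* Here $W^k=g_k(X+\varepsilon)$, where the $g_k$ are $1$-Lipschitz and are bounded by $nM$ on the compact support of the law of $X+\varepsilon$. By the Arzelà–Ascoli theorem, $(W^k)$ has a norm convergent subsequence. But (5) gives $\|W^t-W^s\|\ge\varepsilon$ whenever $t\ge s+2$, again a contradiction. □

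### 4.1 Counterexamples

We show that a single price may not exist, and that Theorem 8 cannot be improved in two natural ways. Several examples use the following construction. For convex, monotone and cash-additive functionals $u\le v$, put
$$[u,v]=u\vee(v\wedge0).$$
This functional is monotone, quasiconvex and $1$-Lipschitz, hence cash-subadditive. It is continuous from above, or consistent with the convex order, whenever $u$ and $v$ are. Moreover,
$$\{[u,v]\le0\}=\{u\le0\},\qquad\{[u,v]<0\}=\{v<0\}.$$
Finite state spaces carry the uniform probability.

*Example 10 (n agents and n states)* Let $\Omega=\{1,\dots,n\}$, $X=0$ and $\xi=0$. Take $\pi_j=[u_j,v]$, where
$$u_j(Y)=\max_{k\ne j}Y(k),\qquad v(Y)=\max_kY(k).$$
Since $\pi_j(-c)=-c$ for $c>0$, all agents are locally non-satiated. We have $b_j\equiv0$, while $a_j(Q)$ equals $0$ if $Q(\{j\})=0$ and $+\infty$ otherwise. Thus $C_i=\{\delta_i\}$, and $\xi$ is Pareto optimal. It is not supported, because the sets $N_j=\{Q:Q(\{j\})=0\}$ have empty intersection.

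Now add an agent with risk measure $v$ and share $0$. Every probability is still a common Greenberg–Pierskalla subgradient. Yet the allocation is no longer Pareto optimal: give $1_{\{j\}}$ to agent $j\le n$ and $-1$ to the new agent. So the condition $\bigcap_jG_j\ne\emptyset$ is not sufficient, even when all agents are locally non-satiated.

*Example 11 (law-invariant agents)* Let $X$ be any bounded risk whose law has at least $n$ points in its support. Choose $t_2<\dots<t_n$ so that the events $T_1=\Omega$ and $T_k=\{X>t_k\}$ have strictly decreasing positive probabilities $p_k$. Put $Q_k=P(\cdot\mid T_k)$ and
$$ES_k(Y)=\inf_{c\in\mathbb R}\big\{c+E[(Y-c)^+]/p_k\big\}.$$
Then $E_{Q_k}[Y]\le ES_k(Y)$, with equality when $Y$ is a nondecreasing function of $X$. Define
$$e_k(Y)=ES_k(Y)-ES_k(X/n),\qquad\pi_j=\Big[\max_{k\ne j}e_k,\ \max_ke_k\Big].$$
These risk measures are continuous from above and consistent with the convex order.

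At $\xi=(X/n,\dots,X/n)$ we have $r=0$, and all agents are locally non-satiated. The inequality $E_{Q_i}[Y-X/n]\le e_i(Y)$ shows that $a_j(Q_i)=0$ for $j\ne i$ and that $b_i(Q_i)\ge0$. Hence $Q_i\in C_i$, and $\xi$ is Pareto optimal.

The laws of $X$ under $Q_1,\dots,Q_n$ are linearly independent. So there are Lipschitz functions $h_1,\dots,h_{n-1}$ with $E_{Q_k}[h_j(X)]=\delta_{jk}$ for all $k\le n$. The function $h_n=1-\sum_{j<n}h_j$ has the same property. For small $\varepsilon>0$, each $\eta_j=X/n+\varepsilon h_j(X)$ is a nondecreasing function of $X$. Thus $e_k(\eta_j)=\varepsilon\delta_{jk}$ and $\pi_j(\eta_j)\le0$. Since $\sum_j\eta_j=X+\varepsilon$, the allocation $\xi$ is not supported.

*Example 12 (n prices with two states)* Let $\Omega=\{1,2\}$, $X=0$ and $\xi=0$, and let $Q_1,\dots,Q_n$ be distinct probabilities. Take $\pi_j=[u,v_j]$, where
$$u(Y)=\max Y-1,\qquad v_j(Y)=u(Y)\vee(E_{Q_j}[Y]+n-1).$$
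Then $r=0$, $a_j\equiv1$ and $b_j(Q_j)=n-1$.

For $Q\ne Q_j$, choose $Z$ with $E_{Q_j}[Z]<0<E_Q[Z]$. For small $\delta>0$ we have $1-n+\delta Z\in B_j(0)$, so $b_j(Q)<n-1$. Hence $C_i=\{Q_i\}$ for every $i$. The allocation is Pareto optimal, and Theorem 5(i) needs $n$ different prices. Here every $\xi_j$ is a local minimizer.

*Example 13 (the exceptional set may be infinite)* Let $f$ be the odd function that equals the Cantor function on $[0,1]$ and the identity on $[1,\infty)$. Take $\pi_1(Y)=\pi_2(Y)=f(E[Y])$ and $X=0$, so that (H1) holds.

Every risk vector has the form $(t,-t)$, so every allocation is Pareto optimal. If $f^{-1}(t)=[x_-,x_+]$, then $X+c\in A_1(t)+A_2(-t)$ exactly when $c\le x_+-x_-$. Therefore
$$\mathcal E(X)=\{(t,-t):t\text{ is a dyadic rational and }0<|t|<1\}.$$
This set is dense in a segment of the frontier.

*Example 14 (continuity from below is not enough)* On $[0,1]$ with Lebesgue measure, let $X=2$ and
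$$\pi_1(Y)=\operatorname*{ess\,sup}_\omega\,\big(Y(\omega)\wedge\omega\big),\qquad\pi_2(Y)=\operatorname*{ess\,sup}_\omega\,\big(Y(\omega)\wedge(1-\omega)\big).$$
We have $\pi_1(Y)\le s$ exactly when $Y\le s$ a.e. on $\{\omega>s\}$, and similarly for $\pi_2$. Both functionals are monotone, quasiconvex, $1$-Lipschitz and continuous from below. In particular, (A) holds.

For $t\in(0,1)$, the allocation $(2\cdot1_{[0,t]},\,2\cdot1_{(t,1]})$ has risk vector $(t,1-t)$. An allocation dominating it would have risks $s_1\le t$ and $s_2\le1-t$ with $s_1+s_2<1$. On the set $(s_1,1-s_2)\cap[0,1]$, which has positive measure, this would give $2\le s_1+s_2<1$. So the allocation is Pareto optimal.

Replacing $2$ by $3$ gives an allocation of $X+1$ with the same risk vector. Hence $\mathcal E_{1,3}(X)$ contains the whole segment $\{(t,1-t):0<t<1\}$.

*Example 15 (local non-satiation is needed in Theorem 5(iii))* Let $\Omega=\{1,2\}$, $X=0$ and $\xi=0$, and take
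$$\pi_1(Y)=Y(2)\vee\big((Y(2)+1)\wedge0\big),\qquad\pi_2(Y)=Y(1)\vee(Y(2)-1).$$
Then $r=0$ and $b_1(\delta_2)+b_2(\delta_2)=1-1=0$. So $\xi$ is weakly Pareto optimal and $\pi^\nabla$ is exact at $\xi$. However, $G_1=\{\delta_2\}$ and $G_2=\{\delta_1\}$ are disjoint.

Example 12 of [17] has a similar purpose. There, however, the second agent is at a global minimizer, where $\partial^{GP}$ is by definition the whole dual space.

### 4.2 Existence of a supporting price with many agents

In Examples 10 and 11 the agents are locally non-satiated, and there are at least as many states as agents. We show that the second feature is forced by the first.

**Theorem 16** *Assume (A). Let $\xi\in\mathbb A(X)$, let $J$ be the set of agents who are locally non-satiated at $\xi$, and let $m=|J|$.*

*(i) If $\xi$ is Pareto optimal and not supported, then every family $(Q_i)_{i\in J}$ with $Q_i\in C_i$ is linearly independent.*

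*(ii) Suppose that $\Omega$ has $d$ states, or that $X$ takes $d$ values and every $\pi_j$ is consistent with the convex order. If $m>d$, then $\xi$ is Pareto optimal if and only if it is supported.*

*(iii) If $\xi$ is Pareto optimal and $m\ge2$, there is $\bar Q\in\bigcap_jG_j$ with the following property. For every agent $j$, some $Q'\in N_j$ satisfies*
$$\sup_{F\in\mathcal F}|\bar Q(F)-Q'(F)|\le\frac1m.$$

*Remark 17* These bounds are sharp.

(a) For every $d\ge2$, Examples 10 and 11 with $n=d$ show that $m=d$ is not enough in either case of (ii). Example 11 also shows that, if $X$ has infinitely many values, no number of agents is enough.

(b) By Example 12, $m$ cannot be replaced by the total number of agents.

(c) In Example 10, every probability gives mass at least $1/n$ to some state $j$, while all elements of $N_j$ give it mass zero. So the constant $1/m$ in (iii) is optimal.

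*Proof of Theorem 16* For $i\in J$ we have $b_i\le0$, while $a_j\ge0$ for all $j$. Hence
$$C_i=G_i\cap\bigcap_{j\ne i}N_j,\qquad i\in J.\tag{6}$$

(i) Suppose that $\sum_{i\in J}\lambda_iQ_i=0$ with $\lambda\ne0$. Evaluating at $\Omega$ gives $\sum_i\lambda_i=0$. So the disjoint sets $J^+=\{i:\lambda_i>0\}$ and $J^-=\{i:\lambda_i<0\}$ are both nonempty. After rescaling,
$$Q=\sum_{i\in J^+}\lambda_iQ_i=\sum_{i\in J^-}|\lambda_i|Q_i$$
is a convex combination in both expressions. Any agent $j$ lies outside $J^+$ or outside $J^-$. By (6) and the convexity of $N_j$, it follows that $Q\in N_j$. Thus $\xi$ is supported, a contradiction.

(ii) Supported allocations are Pareto optimal by Proposition 7, so let $\xi$ be Pareto optimal. Put $\mathcal S=\mathcal F$ in the first case and $\mathcal S=\sigma(X)$ in the second. Up to null sets, $\mathcal S$ is generated by at most $d$ atoms $\Omega_l$ of positive probability. Moreover, $\pi_j(E[Y\mid\mathcal S])\le\pi_j(Y)$ for all $j$ and $Y$. This is trivial in the first case and follows from Jensen's inequality in the second.

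For $Q\in\mathcal M_{1,f}$, put $Q^{\mathcal S}=\sum_lQ(\Omega_l)P(\cdot\mid\Omega_l)$. Then $E_{Q^{\mathcal S}}[Y]=E_Q[E[Y\mid\mathcal S]]$. Passing from $Q$ to $Q^{\mathcal S}$ therefore increases none of the $\alpha_j$ and $\beta_j$, and it leaves the expectation of $X$ unchanged. By (3), $Q\in C_i$ implies $Q^{\mathcal S}\in C_i$.

By Theorem 5(i), we can thus choose the measures $Q_i\in C_i$, $i\in J$, in a space of dimension at most $d<m$. They are linearly dependent, and (i) shows that $\xi$ is supported.

(iii) Choose $Q_i\in C_i$ for $i\in J$, and put $\bar Q=m^{-1}\sum_{i\in J}Q_i$. By (6) and $N_j\subseteq G_j$, we have $\bar Q\in G_j$ for all $j$. If $j\notin J$, then $\bar Q\in N_j$. If $j\in J$, then
$$Q'=\frac1{m-1}\sum_{i\in J\setminus\{j\}}Q_i$$
belongs to $N_j$, and $\bar Q-Q'=(Q_j-Q')/m$. □

## 5 Appendix

We recall two known results used in the proof of Theorem 8.

**Theorem 18** (Dunford–Pettis and Eberlein–Šmulian) *Every uniformly integrable sequence in $L^1(P)$ has a weakly convergent subsequence.*

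**Theorem 19** (comonotone improvement; see Ludkovski and Rüschendorf [15] and Carlier et al. [3]) *Let the probability space be atomless, $S\in L^\infty$ and $\eta\in\mathbb A(S)$. There are nondecreasing functions $f_1,\dots,f_n:\mathbb R\to\mathbb R$, with sum equal to the identity, such that $f_j(S)\le_{cx}\eta_j$ for all $j$.*

In particular, $\|f_j(S)\|\le\|\eta_j\|$, and the sum of any subfamily of the $f_j$ is $1$-Lipschitz.
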